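# Debiased averaged SGD is optimal for missing values under subquadratic memory

Claude

*Autonomous unpublished manuscript*

## Abstract

Debiased averaged stochastic gradient descent fits a linear model with missing covariates in one pass, storing $O(d)$ numbers. It makes no attempt to reconstruct the missing entries from the observed ones. We prove that no algorithm with subquadratic memory does better. For Gaussian designs with random eigenvectors and heterogeneous missingness, we determine the local minimax excess risk, with its exact constant, among all algorithms that make $k$ passes with $s$ bits of memory, where $ks=o(d^2)$. One pass of debiased averaged SGD attains it.

The memory constraint can also change the rate. On factor models, for sample sizes $n$ up to nearly $d^3$, the optimal rate with near-linear memory is $\sqrt{d/n}$, whereas $O(d^2\log n)$ bits give $d/n$. With complete data, linear memory already gives $d/n$.

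## 1 Introduction

For least squares with complete data, small memory has no first-order statistical cost. Averaged SGD stores two vectors and is asymptotically efficient [1, 2].

With missing covariates there are two families of methods. EM and regression imputation use the correlations between covariates, and maintain a $d\times d$ matrix. Debiased SGD imputes zeros, corrects the gradient, and maintains only vectors. We ask whether a method with the memory of the second family can have the accuracy of the first.

**Context.** We study the model
$$y_i=X_i^\top\beta^\star+\epsilon_i,\qquad X_i\in\mathbb R^d,$$
where covariate $j$ is observed with probability $p_j$. Sportisse, Boyer, Dieuleveut and Josse [3] introduced debiased averaged SGD for this model. They asked what an incomplete observation is worth compared with a complete one, and they observed that the algorithm stops improving after one epoch. Settling either point requires a lower bound against all algorithms of comparable cost.

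**Related works.** The debiasing in [3] builds on Loh and Wainwright [4] and Ma and Needell [5]. Minimax rates for regression with missing covariates are given in [6, 7], with no memory constraint and up to constants. Recent extensions to other losses include [8, 9, 10].

Memory–sample tradeoffs were established by Steinhardt and Duchi [11] for sparse regression and by Raz [12] for parities. For complete and essentially noiseless Gaussian regression, subquadratic memory forces $\Omega(d\log\log(1/\varepsilon))$ samples at accuracy $\varepsilon$ [13], recently improved to $\Omega(d\log(1/\varepsilon))$ [14]. The closest result involving missing data is a one-pass tradeoff for testing a Gaussian mean under missing-not-at-random contamination [15]. We know of no earlier memory lower bound caused by independent erasures.

Our proof bounds the Fisher information of a short message, as in [16, 17], and applies the van Trees inequality in the form of Gill and Levit [18]. Lemma 4 is a vector-valued, mean-square version of the Gap-Hamming lower bound of Chakrabarti and Regev [19]. Its proof is close in spirit to Vidick's second-moment argument [20]; see also [21].

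**Contributions.**

- We find the exact local minimax risk of multi-pass algorithms with subquadratic memory. For them, erasing entries is as harmful as adding Gaussian noise of an explicit variance to every covariate.
- We show that one pass of debiased averaged SGD attains this risk.
- We prove a polynomial separation on factor models: the rate is $\sqrt{d/n}$ with near-linear memory and $d/n$ with near-quadratic memory.
- We deduce the exact value of an incomplete observation to a memory-limited learner.

The optimal risk depends on the conditioning of the design, unlike the bound stated in [3]. Section S1 explains the discrepancy.

## 2 Problem setting

The pairs $Z_i=(X_i,y_i)$, $i\le n$, are i.i.d. $\mathcal N(0,\Sigma)$. We identify $\Sigma$ with $(H,\beta^\star,\sigma^2)$, where $H=\mathbb E[X_iX_i^\top]$ and $\sigma^2=\operatorname{Var}(\epsilon_i)$. The masks $D_{ij}\sim\mathcal B(p_j)$ are independent of each other and of the data, and the $p_j$ are known. The learner sees
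$$\mathrm{Obs}_i=(D_i,\;D_i\odot X_i,\;y_i).$$
For $R(\beta)=\frac12\mathbb E(X^\top\beta-y)^2$, the excess risk is $R(\beta)-R(\beta^\star)=\frac12\|\beta-\beta^\star\|_H^2$, where $\|v\|_A^2=v^\top Av$.

**Algorithms.** A *$(k,s)$-algorithm* reads $\mathrm{Obs}_1,\dots,\mathrm{Obs}_n$ in this order, $k$ times. Between reads it keeps a state in $\{0,1\}^s$. The new state is any measurable function of the old state, the current observation, the time and a random seed. The output $\hat\beta$ is a function of the final state and the seed. Computation, randomness and program length are free.

**Orientation.** A known matrix $H$ could be written into the program, so we let the eigenvectors be unknown and uniformly distributed, as in the simulations of [3]. For orthogonal $O$, put $O\cdot\Sigma=(OHO^\top,O\beta^\star,\sigma^2)$. For an algorithm $\mathcal A$, define
$$\mathcal E_n(\mathcal A,\Sigma)=\mathbb E_{O\sim\mathrm{Haar}}\;\mathbb E_{O\cdot\Sigma}\big[R(\hat\beta)-\min R\big].$$
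A lower bound on $\mathcal E_n$ is also a lower bound for the worst orientation.

**Notation.** Set
$$\rho_j=\frac{1-p_j}{p_j},\qquad \delta_{ij}=\frac{D_{ij}}{p_j}-1,\qquad h=\frac{\operatorname{tr}H}{d},\qquad \lambda=\frac hd\sum_{j=1}^d\rho_j .$$
Thus $\delta_{ij}$ is centered with variance $\rho_j$. The symbols $\rho$ and $\delta_i$ also denote the diagonal matrices with these entries. The rescaled zero-imputed vector is $W_i=X_i+\delta_iX_i$. The optimal constant will be
$$V(\Sigma)=\big(\sigma^2+\lambda\|\beta^\star\|^2\big)\big(d+\lambda\operatorname{tr}H^{-1}\big).$$
For $K\ge2$ we use the condition
$$K^{-1}I\preccurlyeq\Sigma\preccurlyeq KI,\qquad \min_jp_j\ge K^{-1}.\tag{$A_K$}$$
In Lemma 3 and the proof of Theorem 5, $\lesssim$ and $O(\cdot)$ hide a factor $K^C$ with $C$ universal. Unmarked matrix norms are operator norms.

## 3 Two one-pass algorithms with missing values

The first algorithm is that of [3], with a smaller constant step.

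> **Algorithm 1 (debiased averaged SGD).** Set $\beta_0=0$, $\alpha=n^{-1/3}$ and $P=\operatorname{diag}(p_j)$. For $t=1,\dots,n$, set $\beta_t=\beta_{t-1}-\alpha\tilde g_t(\beta_{t-1})$, where
> $$\tilde g_t(\beta)=W_t(W_t^\top\beta-y_t)-(I-P)\operatorname{diag}(W_tW_t^\top)\beta .$$
> Output $\bar\beta_n=\frac1{n+1}\sum_{t=0}^n\beta_t$.

Since $\mathbb E[W_tW_t^\top]=H+\rho\operatorname{diag}(H)$, the direction $\tilde g_t$ is an unbiased gradient of $R$.

The second algorithm uses quadratic memory. It is designed for $p_j=p$ and a covariance with $m$ dominant directions. Let $p'=1-(1-p)^{1/3}\ge p/3$. The entrywise maximum of three independent $\mathcal B(p')$ masks has the law of $D$. By sampling them conditionally on their maximum, the learner obtains independent masks $D^0,D^1,D^2$, all supported on observed entries. Given an imputation $\hat X$ computed from $D^0$ and $D^0\odot X$, put
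$$X^{(a)}=\hat X+D^a\odot(X-\hat X)/p',\qquad a=1,2.\tag{1}$$
Given $(X,D^0)$, these two vectors are independent with mean $X$.

> **Algorithm 2 (debiased subspace imputation).**
> 1. On the first half of the sample, average $X^{(1)}X^{(2)\top}$ with $\hat X=0$. Let $\hat{\mathcal V}$ be the leading $m$-dimensional eigenspace of the symmetrized average.
> 2. On the second half, let $\hat X$ minimize $\|D^0\odot(X-v)\|$ over $v\in\hat{\mathcal V}$. Let $\hat A$ and $\hat a$ be the averages of $X^{(1)}X^{(2)\top}$ and $X^{(1)}y$.
> 3. Output $(\hat A+\frac dnI)^{-1}\hat a$. Output $0$ instead if this vector is undefined or its norm exceeds a large constant depending on $p$.

Formula (1) combines augmented inverse weighting [22] with the use of independent sets of attributes [23]. Thinning of the mask also appears in [9].

**Remark 1 (finite precision).** In Algorithm 1, round each iterate to $n^{-2}\mathbb Z^d$ by unbiased random rounding, and output $0$ if an iterate has norm above $n^2$. In Algorithm 2, round the running sums to multiples of $n^{-3}$, and output $0$ if an entry exceeds $n^3$ in absolute value. The algorithms then use $O(d\log n)$ and $O(d^2\log n)$ bits. Our guarantees concern these versions.

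## 4 Theoretical results

### 4.1 Technical results

Gaussian scores involve the vector formed by the first $d$ coordinates of $\Sigma^{-1}Z_i$. We write it as
$$G_i=H^{-1}X_i-\beta^\star\epsilon_i/\sigma^2,\qquad hG_i=X_i+\xi_i .$$
The argument has three steps.

- Lemma 1 rewrites the score as the debiased gradient plus terms containing $\delta_i\xi_i$, up to negligible corrections.
- Lemmas 2 and 3 reduce the problem to a short block of observations, in which the $\xi_i$ look like independent Gaussian vectors. The masks are known only inside the block. The $\xi_i$ depend on $H$, which must be learned outside it.
- Lemma 4 shows that few bits crossing the boundary of the block reveal little about the products $\delta_i\xi_i$.

**Lemma 1.** *Fix $\Sigma$. Let $a,a'$ be linear forms in $Z$ whose coefficients may depend on $D$. Then*
$$\mathbb E\big[aa'-\mathbb E[aa'\mid D]\;\big|\;\mathrm{Obs}\big]$$
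*is unchanged when a linear combination of the coordinates of $(\delta-\rho)G$ is added to $a$ or to $a'$.*

In the next two lemmas, $\Sigma=O\cdot\Sigma^\circ$, where $\Sigma^\circ$ may be random and $O$ is an independent Haar matrix. Fix a deterministic $(k,s)$-algorithm and split $\{1,\dots,n\}$ into consecutive blocks. Let $\Pi_B$ list the $2k$ states in which the algorithm enters and leaves block $B$, and let $\Pi=(\Pi_B)_B$.

**Lemma 2.** *Let $\psi_i=\psi(Z_i,\Sigma)$ be square-integrable and centered given $\Sigma$, and let $Q=Q(\Sigma)\succcurlyeq0$ be bounded. Then*
$$\mathbb E\Big\|\mathbb E\Big[\sum_{i\le n}\psi_i\,\Big|\,\Pi,\Sigma\Big]\Big\|_Q^2=\sum_B\mathbb E\Big\|\mathbb E\Big[\sum_{i\in B}\psi_i\,\Big|\,\Pi_B,\Sigma\Big]\Big\|_Q^2 .$$
*Moreover, $\Pi_B$ takes at most $4^{ks}$ values, and there are sets $A_\tau$ and functions $f_\tau$ such that*
$$\mathbb P\big(\Pi_B=\tau\mid\Sigma,(Z_i,D_i)_{i\in B}\big)=\mathbf 1\{(\mathrm{Obs}_i)_{i\in B}\in A_\tau\}\,f_\tau(\Sigma).\tag{2}$$

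For a block of size $b$, let $\Gamma$ be an independent standard Gaussian $d\times b$ matrix, and put $Y=(\Sigma^\circ,O,(Z_i)_{i\in B},\Gamma)$. Let $\nu^2=\mathbb E[\|\xi_i\|^2\mid\Sigma]/d$.

**Lemma 3.** *Suppose that $\Sigma^\circ$ satisfies $(A_{2K})$ and that $2b+1\le d$. There are a $\sigma$-field $\mathcal C\subset\sigma(Y)$ and $Y$-measurable vectors $(\Xi_i)_{i\in B}$ such that:*

1. *$\beta^\star$, $\nu$ and $(Z_i)_{i\in B}$ are $\mathcal C$-measurable;*
2. *given $\mathcal C$, the entries $\Xi_{ij}$ are i.i.d. $\mathcal N(0,1)$;*
3. *$\|\xi_{ij}-\nu\Xi_{ij}\|_{L^8}\lesssim\sqrt{b/d}$ for all $i,j$.*

**Lemma 4.** *Let $\delta\in\mathbb R^N$ have independent centered coordinates bounded by $L$. Let $Y$ be independent of $\delta$, and let $g=g(Y)\sim\mathcal N(0,I_N)$. Let $\Pi$ take at most $e^T$ values, $T\ge1$, with*
$$\mathbb P(\Pi=\tau\mid\delta,Y)=f'_\tau(\delta)f_\tau(Y).$$
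*The coefficients below may be random, provided that they are functions of $\delta$ alone and also functions of $\Pi$ alone. There is a universal $C$ with the following properties.*

*(a) If $\sum_\ell A_\ell A_\ell^\top\preccurlyeq\omega I$ and $\sum_\ell A_\ell^\top A_\ell\preccurlyeq\omega I$ for a constant $\omega$, then*
$$\sum_\ell\mathbb E\big(\mathbb E[\delta^\top A_\ell\, g\mid\Pi,Y]\big)^2\le CL^2\omega T .$$

*(b) For vectors $a_1,\dots,a_N$ in a Euclidean space,*
$$\mathbb E\Big\|\mathbb E\Big[\sum_ea_e\delta_eg_e\,\Big|\,\Pi,Y\Big]\Big\|^2\le CL^2\Big(T\sum_e\mathbb E\|a_e\|^4\Big)^{1/2}.$$

Given $\mathcal C$, the observations in $B$ are functions of their masks. Hence (2) provides the product form required by Lemma 4, conditionally on $\mathcal C$. The four lemmas are proved in Section S2.

### 4.2 Optimality results

**Theorem 5 (exact risk under subquadratic memory).** *There is a universal constant $C$ with the following property. Let $\bar\Sigma$ and $(p_j)$ satisfy $(A_K)$, let $n\ge(Kd)^C$, and let $\mathcal U=\{\Sigma:\|\Sigma-\bar\Sigma\|_F\le n^{-1/4}\}$.*

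*(i) Every $(k,s)$-algorithm $\mathcal A$, even one that depends on $\bar\Sigma$, satisfies*
$$\sup_{\Sigma\in\mathcal U}\mathcal E_n(\mathcal A,\Sigma)\ \ge\ \frac{V(\bar\Sigma)}{2n}\left(1-K^C\Big(\frac{ks+d}{d^2}\Big)^{1/6}\right).$$

*(ii) Algorithm 1 is a $(1,Cd\log n)$-algorithm, and*
$$\sup_{\Sigma\in\mathcal U}\mathcal E_n(\text{Algorithm 1},\Sigma)\ \le\ \frac{V(\bar\Sigma)}{2n}\left(1+\frac{K^C}{\sqrt d}\right).$$

In particular, fix $K$ and let $d\to\infty$ with $s\ge Cd\log n$ and $ks=o(d^2)$. The local minimax risk is then $(1+o(1))V(\bar\Sigma)/(2n)$.

The next theorem shows that memory is the cause of this limit. Fix $p_j=p\in(0,1)$, and put
$$m=\lfloor pd/100\rfloor,\qquad H_\kappa=\operatorname{diag}(I_m,\kappa^{-1}I_{d-m}).$$
After rotation, this is a model with $m$ factors and isotropic noise. Define
$$\mathcal M_n(k,s)=\inf_{(k,s)\text{-algorithms }\mathcal A}\ \ \sup_{\kappa\ge2,\ \|\beta^\star\|\le1}\mathcal E_n\big(\mathcal A,(H_\kappa,\beta^\star,1)\big).$$

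**Theorem 6 (memory changes the rate).** *There are $c,C>0$, depending only on $p$, such that the following hold for $d\ge C$ and $Cd\le n\le e^{cd}$.*

*(i) If $2\le\kappa\le d^2/((ks+d)\log d)$, every $(k,s)$-algorithm satisfies*
$$\sup_{\|\beta^\star\|\le1}\mathcal E_n\big(\mathcal A,(H_\kappa,\beta^\star,1)\big)\ge c\min\Big(\frac{\kappa d}{n},\frac1\kappa\Big).$$
*Consequently, $\mathcal M_n(k,s)\ge c\sqrt{d/n}$ whenever $n\le d^5/((ks+d)\log d)^2$.*

*(ii) $\mathcal M_n(1,Cd\log n)\le C\sqrt{d/n}$.*

*(iii) $\mathcal M_n(1,Cd^2\log n)\le Cd/n$, and Algorithm 2 achieves this bound.*

The theorems are proved in Sections S3 and S4.

**Additional comments.**

- Suppose that one observed $X_i+\mathcal N(0,\lambda I)$ and $y_i$, with $H$ unknown. The classical information bound in that model is $(V+\lambda^2\|\beta^\star\|_{H^{-1}}^2)/(2n)$, whose second term is negligible for large $d$. A memory-limited learner therefore gains nothing, to first order, from knowing which entries were erased.
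- With complete data, averaged SGD has risk $O(d/n)$ on the class of Theorem 6, for every $\kappa$ [2, Theorem 1]. The slow rate requires both missing values and limited memory.
- The threshold $d^2$ is sharp up to logarithmic factors, by parts (i) and (iii) of Theorem 6 with a large fixed $\kappa$.
- Theorem 5 allows growing condition numbers. If $ks\le d^{2-\varepsilon}$ with $0<\varepsilon\le1$, then $K$ may be as large as $d^{c\varepsilon}$.

### 4.3 What about additional epochs?

In [3], the saturation after one epoch is attributed to the loss of unbiasedness when a mask is reused. Theorem 5 shows that no other way of reusing the data removes it. With $O(d\log n)$ bits, any $o(d/\log n)$ passes leave the leading term of the optimal risk unchanged. This statement concerns passes in a fixed order. Our proof does not cover reshuffling between passes.

### 4.4 On the value of incomplete observations

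Let $p_j=p$ and $\bar\kappa=\operatorname{tr}(H)\operatorname{tr}(H^{-1})/d^2\ge1$. The complete-data risk is $\sigma^2d/(2n)$ to first order. In the regime of Theorem 5, one incomplete observation is therefore worth
$$\frac{\sigma^2d}{V}=\Big(1+\frac{1-p}{p}\,\frac{h\|\beta^\star\|^2}{\sigma^2}\Big)^{-1}\Big(1+\frac{1-p}{p}\,\bar\kappa\Big)^{-1}\le p$$
complete observations. For $p<1$, equality holds only when $H$ is a multiple of the identity and $\beta^\star=0$. So 100 complete observations are at least as useful as 200 half-observed ones, as [3] suggested by comparing upper bounds.

The optimal risk grows at most like $p^{-2}$. With heterogeneous missingness, it depends on the $p_j$ only through their harmonic mean.

## 5 Discussion

For Gaussian designs in generic position, debiased averaged SGD is first-order optimal below quadratic memory. Quadratic memory can reduce the risk by a polynomial factor. The lower bounds also hold for any larger class containing these designs, but they do not preclude gains from known structure, such as a sparse precision matrix.

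We do not know whether the rate $\sqrt{d/n}$ persists beyond the range of Theorem 6(i). Our argument uses blocks shorter than $d$, inside which $H$ cannot be learned. Reshuffled passes and dependent masks also remain open.

## S1 Discussion on the bound of Sportisse et al.

In the arXiv version of [3], Theorem 4 has no dependence on $H^{-1}$. It rests on their Lemma 2, which for $\beta^\star=0$ and $p_j=p$ asserts that $\mathbb E[\tilde g(0)\tilde g(0)^\top]\preccurlyeq\sigma^2H/p^2$. Direct computation gives
$$\mathbb E[\tilde g(0)\tilde g(0)^\top]=\sigma^2\Big(H+\frac{1-p}{p}\operatorname{diag}H\Big).$$
Take $X\in\{\pm1\}^2$ with correlation $1-\eta$. In the direction $(1,-1)$, the assertion reads $\eta+(1-p)/p\le\eta/p^2$, which fails for small $\eta$. Their proof uses $\tilde X\tilde X^\top\preccurlyeq XX^\top$ for $\tilde X=D\odot X$. This is false for $X=(1,1)$ and $\tilde X=(1,0)$.

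From [3] we use only the algorithm and the unbiasedness of its gradients.

## S2 Proofs of technical lemmas

From now on we write $\beta$ for $\beta^\star$. We use standard sub-Gaussian estimates from [24], including the Hanson–Wright inequality. It states that if $x$ is standard Gaussian, or has independent centered coordinates bounded by 1, then
$$\mathbb P\Big(|x^\top Qx-\mathbb E x^\top Qx|>C\big(\sqrt u\,\|Q\|_F+u\|Q\|\big)\Big)\le2e^{-u}.$$

### S2.1 Proof of Lemma 1

Condition on $D$, and let $\hat a=\mathbb E[a\mid\mathrm{Obs}]$ and $\hat a'=\mathbb E[a'\mid\mathrm{Obs}]$. Gaussian conditional covariances do not depend on the observed values. The quantity in the lemma therefore equals $\hat a\hat a'-\mathbb E[\hat a\hat a'\mid D]$.

It remains to show that $\mathbb E[(\delta_j-\rho_j)G_j\mid\mathrm{Obs}]=0$. We have $\delta_j-\rho_j=-(1-D_j)/p_j$, which vanishes if $X_j$ is observed. Also $\mathbb E[GX^\top]=I$ and $\mathbb E[Gy]=0$. So if $X_j$ is missing, $G_j$ is independent of all observed coordinates. ∎

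### S2.2 Proof of Lemma 2

Let $(\tau_B)_B$ be a possible value of $\Pi$. By induction along the computation, $\Pi$ takes this value if and only if, for every $B$, the observations of $B$ carry each of the $k$ entry states in $\tau_B$ to the corresponding exit state. This event is a product over the blocks.

Given $(\Pi,\Sigma)$, the blocks are thus independent, and the law of block $B$ depends only on $(\Pi_B,\Sigma)$. Write $\psi_B=\sum_{i\in B}\psi_i$. For $B\ne B'$,
$$\mathbb E\big[\mathbb E[\psi_B\mid\Pi,\Sigma]^\top Q\,\mathbb E[\psi_{B'}\mid\Pi,\Sigma]\big]=\mathbb E[\psi_B^\top Q\psi_{B'}]=0.$$
This proves the identity. To obtain (2), sum the product events over all values of $\Pi$ with $\Pi_B=\tau$ and integrate out the other blocks. ∎

### S2.3 Proof of Lemma 3

**Construction.** Arrange the vectors of the block as the columns of $d\times b$ matrices $X=OX^\circ$ and $\xi=O\xi^\circ$. The unrotated variables $(\Sigma^\circ,X^\circ,\epsilon)$ are independent of $O$ and determine $\xi^\circ$.

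Let $v$ be a unit vector parallel to $O^\top\beta$, or a fixed unit vector if $\beta=0$. Let $J$ be the orthogonal projector on the span of $v$ and the columns of $X^\circ$. Take polar decompositions
$$(I-J)\xi^\circ=Q_1R_1,\qquad (I-J)\Gamma=Q_2R_2,$$
where $Q_1,Q_2$ have orthonormal columns in $\ker J$ and $R_1,R_2\succcurlyeq0$. They exist because $\dim\ker J\ge b$.

Choose measurably, as a function of $(\Sigma^\circ,X^\circ,\epsilon,\Gamma)$, an orthogonal matrix $O'$ with $O'J=J$ and $O'Q_2=Q_1$. Set
$$\Xi=OO'\Gamma=O(J\Gamma+Q_1R_2),\qquad\mathcal C=\sigma(\Sigma^\circ,X^\circ,\epsilon,OJ).$$
Property 1 is immediate. The matrix $OO'$ is Haar and independent of $(\Sigma^\circ,X^\circ,\epsilon,\Gamma)$, and $OJ=OO'J$. Conditioning on $(\Sigma^\circ,X^\circ,\epsilon,OO')$ gives Property 2.

The construction has not used $(A_{2K})$. It works for any matrix $\xi^\circ$ determined by the unrotated variables.

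**Error.** Let $A,A'$ be $d\times b$ matrices whose pairs of columns $(a_i,a_i')$ are i.i.d., centered and jointly Gaussian, with covariance of norm $\lesssim1$. By Hanson–Wright and a net on the unit sphere of $\mathbb R^b$, with probability $1-Ce^{-u}$,
$$\big\|A^\top A'-\mathbb E[a_1^\top a_1']\,I\big\|\lesssim\sqrt{d(b+u)}+u,\qquad\max_{l\le b}\big|s_l(A)-(\mathbb E\|a_1\|^2)^{1/2}\big|\lesssim\sqrt{b+u}.\tag{S1}$$
Here $s_l$ denotes a singular value. The second bound uses $\|S\|_F^2\le\|S\|\operatorname{tr}S$ for $S=\operatorname{Cov}(a_1)$. All estimates below hold with probability $1-Ce^{-u}$.

Put $M=[\sqrt{hd}\,v,\ X^\circ]$. The choice of $h$ gives $\mathbb E[X_i^\top\xi_i\mid\Sigma]=hd-\operatorname{tr}H=0$. By (S1) and Gaussian norm bounds for $v^\top X^\circ$ and $v^\top\xi^\circ$,
$$\|M^\top M-hd\,I\|+\|M^\top\xi^\circ\|\lesssim\sqrt{d(b+u)}+u .$$
If $b+u\le d/K^C$ with $C$ large, then $s_{\min}(M)\gtrsim\sqrt d$, and so $\|J\xi^\circ\|\lesssim\sqrt{b+u}$. Otherwise the same bound follows from $\|J\xi^\circ\|\le\|\xi^\circ\|$.

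Together with (S1), this gives $\|R_1-\nu\sqrt d\,I\|\lesssim\sqrt{b+u}$. Likewise $\|R_2-\sqrt d\,I\|+\|J\Gamma\|\lesssim\sqrt{b+u}$. Now
$$\xi-\nu\Xi=O\big[J\xi^\circ-\nu J\Gamma+Q_1(R_1-\nu R_2)\big].$$
The operator norm of the bracket is $\lesssim\sqrt b$ in $L^8$, and $O$ is independent of the bracket. Each column of $\xi-\nu\Xi$ therefore has a uniform direction, independent of its length. Property 3 follows. ∎

### S2.4 Proof of Lemma 4

**(a)** By scaling, take $L=\omega=1$. The product form makes $\delta$ and $Y$ independent given $\Pi$. Put
$$\mu=\mathbb E[\delta\mid\Pi],\qquad U=\operatorname{Cov}(\delta\mid\Pi)-\mathbb E[\delta\delta^\top],\qquad U'=\mathbb E[gg^\top\mid\Pi]-I,$$
and let $\mathcal K(Q)=\sum_\ell A_\ell QA_\ell^\top$. The quantity to bound is $\mathbb E[\mu^\top\mathcal K(I+U')\mu]$.

The map $\mathcal K$ and its adjoint preserve positive semidefiniteness and send $I$ below $I$. They therefore contract the operator norm of symmetric matrices. They also contract the Frobenius norm, since
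$$\langle Q',\mathcal K(Q)\rangle=\sum_\ell\langle Q'A_\ell,A_\ell Q\rangle\le\|Q'\|_F\|Q\|_F .$$

The vector $g$ is independent of $\delta$ and of the $A_\ell$, so
$$\mathbb E\big\langle\delta\delta^\top-\mathbb E[\delta\delta^\top],\ \mathcal K(gg^\top-I)\big\rangle=0 .$$
Conditioning on $\Pi$ turns this into $\mathbb E\langle\mu\mu^\top+U,\mathcal K(U')\rangle=0$. Splitting $U$ and $U'$ into positive and negative parts, we get
$$\mathbb E[\mu^\top\mathcal K(I+U')\mu]\le\mathbb E\|\mu\|^2+\mathbb E\langle U_-,\mathcal K(U'_+)\rangle+\mathbb E\langle U_+,\mathcal K(U'_-)\rangle.\tag{S2}$$

Fix a value $\tau$ of $\Pi$, and let $t=1-\log\mathbb P(\Pi=\tau)$. Integrate the Hoeffding and Hanson–Wright tail bounds on the event $\{\Pi=\tau\}$. This gives $\|\mu\|^2\le Ct$ and, for every symmetric $Q$,
$$|\langle U,Q\rangle|+|\langle U',Q\rangle|\le C\big(\sqrt t\,\|Q\|_F+t\|Q\|\big).\tag{S3}$$
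The same bound holds for $U_\pm$ and $U'_\pm$, by compressing $Q$ to the corresponding eigenspace.

Since $U,U'\succcurlyeq-I$, both negative parts have operator norm at most 1. Taking $Q=U_-$ in (S3) gives $\|U_-\|_F^2\le C(\sqrt t\,\|U_-\|_F+t)$. Thus $\|U_-\|_F\le C\sqrt t$, and likewise $\|U'_-\|_F\le C\sqrt t$.

Now apply (S3) to $U'_+$ with $Q=\mathcal K^*(U_-)$, and to $U_+$ with $Q=\mathcal K(U'_-)$. Both inner products in (S2) are at most $Ct$. Finally, $\mathbb E t$ is one plus the entropy of $\Pi$, so $\mathbb Et\le1+T$.

**(b)** Apply (a) to $A_\ell=\operatorname{diag}(a_{e\ell}\mathbf 1\{\|a_e\|^2\le\omega\})$. Because $g$ is independent of $\delta$ and the $a_e$, the sum of the omitted terms has second moment at most $L^2\omega^{-1}\sum_e\mathbb E\|a_e\|^4$. Optimize over $\omega$. ∎

## S3 Proof of Theorem 5

Put $\bar V=V(\bar\Sigma)$ and $r_i=y_i-\beta^\top W_i=\epsilon_i-\beta^\top\delta_iX_i$. We have $d\lesssim\bar V\lesssim d$. On $\mathcal U$, condition $(A_{2K})$ holds and $V=\bar V+O(1)$.

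### S3.1 Two averages over the orientation

Let $\Sigma=O\cdot\Sigma^\circ$ with $\Sigma^\circ\in\mathcal U$. For a uniform unit vector $v$ and a symmetric matrix $Q$,
$$\|v^\top Qv-\operatorname{tr}Q/d\|_{L^2}\le C\|Q\|/\sqrt d .$$
This applies to $H_{jj}$, to $(H^{-1})_{jj}$ and to $\beta^\top\rho\beta$. Also $\|\beta_j\|_{L^8}\lesssim d^{-1/2}$. It follows that
$$\mathbb E\big[(\sigma^2+h\beta^\top\rho\beta)(d+h\operatorname{tr}(\rho H^{-1}))\big]=\bar V+O(\sqrt d).\tag{S4}$$

Given $(\Sigma,D)$, the pair $(W,r)$ is Gaussian with covariance of norm $\lesssim1$. Wick's formula gives $\mathbb E[\|rW\|_{H^{-1}}^2\mid\Sigma,D]=f_1f_2+O(1)$, where
$$f_1=\sigma^2+\beta^\top\delta H\delta\beta,\qquad f_2=\sum_{j,l}(1+\delta_j)(1+\delta_l)H_{jl}(H^{-1})_{jl}.$$
Since $\|H\odot H^{-1}\|\lesssim1$, the variance of $f_2$ over the mask is $\lesssim d$. Its mean over the mask is $d+\sum_j\rho_jH_{jj}(H^{-1})_{jj}$. Hence $\|f_2-d-\lambda\operatorname{tr}H^{-1}\|_{L^2}\lesssim\sqrt d$.

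Moreover $f_1\lesssim1$, and its mean over $O$ and $D$ is $\sigma^2+\lambda\|\beta\|^2+O(d^{-1/2})$. Therefore
$$\mathbb E\|rW\|_{H^{-1}}^2=\bar V+O(\sqrt d).\tag{S5}$$

### S3.2 Lower bound

Put $T=ks+d$ and $\Delta=(T/d^2)^{1/6}$. We may assume $\Delta\le1/3$, since otherwise the claim is trivial.

**Step 1: the van Trees inequality.** On $\mathbb R^N$, the density $\pi\propto(1-\|x\|^2/\eta^2)_+^2$ is $C^1$ and satisfies
$$\int\|\nabla\pi\|^2/\pi=2N(N+4)/\eta^2.\tag{S6}$$
Draw $\Sigma^\circ-\bar\Sigma$ from this density on the symmetric matrices, with $\eta=n^{-1/4}$, and let $\Sigma=O\cdot\Sigma^\circ$. It suffices to bound the Bayes risk from below. We may therefore fix the seed, so that $\hat\beta$ is a function of $\Pi$.

Define the vector of centered quadratic forms
$$\psi=\phi-\mathbb E[\phi\mid\Sigma],\qquad\phi=(X+h\rho G)(\epsilon-h\beta^\top\rho G).$$
Its $j$-th coordinate $\psi^{(j)}$ is the score of $\mathcal N(0,\Sigma)$ in the direction $v_j(\Sigma)=\mathbb E[ZZ^\top\psi^{(j)}\mid\Sigma]$. Differentiating $\beta=H^{-1}\mathbb E[Xy]$ gives $\partial_{v_j}\beta=H^{-1}\mathbb E[X\epsilon\,\psi^{(j)}\mid\Sigma]$. By Wick's formula, with $\mathbb E[GX^\top]=I$ and $\mathbb E[G\epsilon]=-\beta$,
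$$\sum_j\partial_{v_j}\beta_j=(\sigma^2+h\beta^\top\rho\beta)(d+h\operatorname{tr}(\rho H^{-1}))+h^2\|\rho\beta\|_{H^{-1}}^2.\tag{S7}$$

Let $\pi_O$ be the density of $\Sigma$ given $O$. Let $q_\tau(\Sigma)=\mathbb P(\Pi=\tau\mid\Sigma)$, which is smooth in $\Sigma$. The field $(\hat\beta_j(\tau)-\beta_j)\,q_\tau\pi_Ov_j$ has compact support, so its divergence integrates to zero. Summing over $j$ and $\tau$ and averaging over $O$ gives
$$\mathbb E\sum_j\partial_{v_j}\beta_j=\mathbb E\langle\hat\beta-\beta,\ u+w\rangle,\qquad u=\mathbb E\Big[\sum_{i\le n}\psi_i\,\Big|\,\Pi,\Sigma\Big],\qquad w_j=\frac{\operatorname{div}(\pi_Ov_j)}{\pi_O}.$$

The entries of $v_j$ are polynomials of bounded degree in the entries of $\Sigma$, $H^{-1}$, $\sigma^{-2}$ and $\rho$. They and their derivatives are bounded by a fixed power of $Kd$. By (S6), $\mathbb E\|w\|_{H^{-1}}^2\le(Kd)^{C'}\sqrt n\le n$. Using (S4), (S7) and Cauchy–Schwarz, we obtain
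$$\bar V-O(\sqrt d)\le\big(\mathbb E\|\hat\beta-\beta\|_H^2\big)^{1/2}\Big[\big(\mathbb E\|u\|_{H^{-1}}^2\big)^{1/2}+\sqrt n\Big].\tag{S8}$$

**Step 2: one block.** Let $B$ have size $b\le(d-1)/2$, and put $u_B=\mathbb E[\sum_{i\in B}\psi_i\mid\Pi_B,\Sigma]$. We claim that
$$\big(\mathbb E\|u_B\|_{H^{-1}}^2\big)^{1/2}\le\sqrt{b\bar V}+O\big(b+(Tbd)^{1/4}\big).\tag{S9}$$

By Lemma 1, we may replace $\rho G_i$ by $\delta_iG_i$ in both factors of $\phi_i$, provided that we center given $(\Sigma,D_i)$. The product becomes
$$(W_i+\delta_i\xi_i)(r_i-\beta^\top\delta_i\xi_i).$$
Its mean given $(\Sigma,D_i)$ is the covariance of a vector with covariance $\lesssim I$ and a scalar with variance $\lesssim1$. This mean has norm $\lesssim1$, so dropping the centering changes $u_B$ by $O(b)$.

Take $\Xi$ from Lemma 3, and put $e_i=\xi_i-\nu\Xi_i$ and $F_i=W_i+\nu\delta_i\Xi_i$. The sum of the products over $B$ equals $S_0+S_1-S_2+S_3$, where
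$$S_0=\sum_ir_iW_i,\qquad S_1=\nu\sum_ir_i\delta_i\Xi_i,\qquad S_2=\nu\sum_iF_i\,\beta^\top\delta_i\Xi_i,$$
$$S_3=\sum_i\big[\delta_ie_i\,(r_i-\beta^\top\delta_i\xi_i)-F_i\,\beta^\top\delta_ie_i\big].$$
The variables $X_{ij}$, $\xi_{ij}$, $F_{ij}$, $r_i$ and $\beta^\top\delta_i\xi_i$ all have $L^8$ norm $\lesssim1$. We repeatedly use the fact that conditioning on more variables can only increase the $L^2$ norm of a conditional expectation.

*Bound on $S_0$.* Given $\Sigma$, the summands are i.i.d. with mean of norm $\lesssim1$. By (S5),
$$(\mathbb E\|S_0\|_{H^{-1}}^2)^{1/2}\le\sqrt{b\bar V}+O(b).$$

*Bound on $S_1$.* Clip $r_i$ to $[-\sqrt{d/b},\sqrt{d/b}]$ and round it toward zero to a multiple of $\sqrt{b/d}$. The result $\hat r_i$ satisfies $|r_i-\hat r_i|\le\sqrt{b/d}\,(1+r_i^2)$. Since $\Xi$ is independent of $\mathcal C$ and the masks, replacing $r_i$ by $\hat r_i$ changes $S_1$ by $O(b)$ in $L^2$.

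Given $\mathcal C$, the vector $(\hat r_i)$ is a function of the masks and takes at most $(1+2d/b)^b\le e^{2d}$ values. Append it to $\Pi_B$. This preserves the product form and gives at most $e^{2T}$ values.

Apply Lemma 4(b) conditionally on $\mathcal C$, with $a_{ij}$ equal to $\nu\hat r_i$ times the $j$-th basis vector. Since $\sum_{i,j}\mathbb E\|a_{ij}\|^4\lesssim bd$, we get
$$\|\mathbb E[S_1\mid\Pi_B,\Sigma]\|_{L^2}\lesssim b+(Tbd)^{1/4}.$$

*Bound on $S_2$.* The $j$-th coordinate of $S_2$ is $\nu\sum_{i,l}F_{ij}\beta_l\delta_{il}\Xi_{il}$. The terms with $l=j$ have total $L^2$ norm $\lesssim b/\sqrt d$, so they contribute $O(b)$ to the vector.

For the other terms, condition on $\mathcal C$ and on $(\delta_{ij},\Xi_{ij})_{i\in B}$. The coefficients $a_{il}=\nu F_{ij}\beta_l$ are then fixed. The remaining entries of $\delta$ and $\Xi$ keep their laws, and the product form persists. Since $\sum_{i,l}\mathbb Ea_{il}^4\lesssim b/d$, Lemma 4(b) bounds the second moment of the conditional expectation by $O(\sqrt{Tb/d})$. Summing over $j$ gives
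$$\|\mathbb E[S_2\mid\Pi_B,\Sigma]\|_{L^2}\lesssim b+(Tbd)^{1/4}.$$

*Bound on $S_3$.* The sub-Gaussian moment bound over the mask, Hölder's inequality and Lemma 3 give
$$\|\beta^\top\delta_ie_i\|_{L^4}\lesssim\Big(\sum_l\|\beta_l\|_{L^8}^2\|e_{il}\|_{L^8}^2\Big)^{1/2}\lesssim\sqrt{b/d}.$$
So each coordinate of each summand of $S_3$ has $L^2$ norm $\lesssim\sqrt{b/d}$.

Given $Y$, the summands are independent, and coordinate $j$ of summand $i$ has mean
$$-\rho_j\beta_je_{ij}(2X_{ij}+\xi_{ij}+\nu\Xi_{ij}).$$
This mean has $L^2$ norm $\lesssim d^{-1/2}$. Adding the conditional variances and the squared conditional means yields $\mathbb E\|S_3\|^2\lesssim b^2$.

The four bounds prove (S9).

**Step 3: conclusion.** Use blocks of size $b=\lceil d\Delta^2\rceil$, the last one possibly shorter. Then $2b+1\le d$, and the right side of (S9) is $\sqrt{b\bar V}\,(1+O(\Delta))$. There are at most $n/b+1$ blocks, so Lemma 2 gives
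$$\mathbb E\|u\|_{H^{-1}}^2\le n\bar V\,(1+O(\Delta)).$$
Since $d^{-1/2}\le\Delta$, inequality (S8) yields $\mathbb E\|\hat\beta-\beta\|_H^2\ge(1-O(\Delta))\bar V/n$. This proves (i).

### S3.3 Upper bound

Fix the orientation, and let $M$ denote a fixed power of $Kd$ that may change from line to line. Put $\theta_t=\beta_t-\beta$ and $g_t=\tilde g_t(\beta)$. Ignoring overflow for now,
$$\theta_t=\theta_{t-1}-\alpha(A_t\theta_{t-1}+g_t)+z_t .$$
The pairs $(A_t,g_t)$ are i.i.d. with mean $(H,0)$ and second moments at most $M$. The rounding errors $z_t$ are conditionally centered, with $\|z_t\|^2\le dn^{-4}$.

For $n\ge(Kd)^C$, expanding the square gives
$$\mathbb E\|\theta_t\|^2\le\Big(1-\frac\alpha{2K}\Big)\mathbb E\|\theta_{t-1}\|^2+M\alpha^2 .$$
Hence $\max_t\mathbb E\|\theta_t\|^2\le M$ and $\sum_t\mathbb E\|\theta_t\|^2\le Mn^{2/3}$. Summing the recursion gives
$$H\sum_{t=0}^n\theta_t=-\sum_{t=1}^ng_t-\sum_{t=1}^n(A_t-H)\theta_{t-1}+\frac1\alpha\Big(\theta_0-\theta_n+\sum_{t=1}^nz_t\Big)+H\theta_n .$$
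By orthogonality of martingale increments, all terms after the first have $L^2$ norm at most $Mn^{1/3}$.

Finally, $g_t=-r_tW_t-(I-P)\operatorname{diag}(W_tW_t^\top)\beta$, and the last term has $L^2$ norm $\lesssim1$. Averaging over $O$ and using (S5),
$$\big(\mathbb E\|\bar\beta_n-\beta\|_H^2\big)^{1/2}\le\frac{\sqrt{\bar V}+O(1)}{\sqrt n}+Mn^{-2/3}.$$
Overflow has probability at most $Mn^{-3}$ and adds at most $Mn^{-3}$ to the risk. This proves (ii). ∎

## S4 Proof of Theorem 6

In this section constants depend only on $p$, and $\rho=(1-p)/p>0$ is a scalar.

### S4.1 Lower bound

Let $H=OH_\kappa O^\top$, and draw $\beta$ independently from the density $\pi\propto(1-\|\beta\|^2)_+^2$. Since $\pi$ is rotation invariant, this prior has the form $O\cdot\Sigma^\circ$. Fix the seed and put $T=ks+d$. The score of $\Pi$ with respect to $\beta$ is
$$u=\mathbb E\Big[\sum_i\epsilon_iX_i\,\Big|\,\Pi,\Sigma\Big].$$

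Consider a block of size $b\le m/4$, with contribution $u_B=\mathbb E[\sum_{i\in B}\epsilon_iX_i\mid\Pi_B,\Sigma]$. Lemma 1, applied to the product of $\rho G$ and $\epsilon$, gives
$$\rho H^{-1}u_B=\mathbb E\Big[\sum_{i\in B}\epsilon_i\delta_iH^{-1}X_i+\sum_{i\in B}(\epsilon_i^2-1)(\rho I-\delta_i)\beta\ \Big|\ \Pi_B,\Sigma\Big].$$
The second sum has independent centered terms, so its second moment is at most $Cb$. For the first sum, let $X$ be the $d\times b$ matrix of the block and $J_X$ the projector on its column span. We split $H^{-1}X$ according to $J_X$.

**The part in the span.** We have
$$\|J_XH^{-1}X\|_F^2\le\|X^\top H^{-1}X\|^2\operatorname{tr}\big((X^\top X)^{-1}\big).$$
The matrix $X^\top H^{-1}X$ is standard Wishart with $d$ degrees of freedom, so its norm is at most $Cd$ in $L^4$. The matrix $X^\top X$ dominates a standard Wishart matrix with $m$ degrees of freedom, whose inverse has diagonal entries distributed as $1/\chi^2_{m-b+1}$. The trace is therefore at most $Cb/d$ in $L^2$.

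Thus $\mathbb E\|J_XH^{-1}X\|_F^2\le Cbd$. The $\epsilon_i$ and the masks are centered and independent of $(H,X)$. So this part of the first sum has second moment at most $Cbd$.

**The orthogonal part.** Use the construction of Section S2.3 with $\xi^\circ=H_\kappa^{-1}X^\circ$, letting $J$ project on the columns of $X^\circ$ only. The variables $X$, $y$, $\epsilon$ and $R_1$ are still $\mathcal C$-measurable, and $\Xi$ is standard Gaussian given $\mathcal C$.

The matrix $R_2$ is the square root of a Wishart matrix with $d-b$ degrees of freedom. Its mean over $\Gamma$ is $c_0I$, with $c_0\ge\sqrt{d-b}-\sqrt b\ge c\sqrt d$. Hence
$$(I-J_X)H^{-1}X=OQ_1R_1=\mathbb E_\Gamma\big[(I-J_X)\,\Xi R_1/c_0\big].$$
Since $\Gamma$ is independent of $\Sigma$, $O$ and all the data, we may omit $\mathbb E_\Gamma$ inside $\mathbb E[\,\cdot\mid\Pi_B,\Sigma]$.

Define the $\mathcal C$-measurable linear map
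$$\mathcal L(\Xi)=(I-J_X)\,\Xi R_1\operatorname{diag}(\epsilon)/c_0 .$$
Let $E_j$ be the projector on the $b$ entries belonging to covariate $j$. Viewing $\delta$ and $\Xi$ as vectors in $\mathbb R^{bd}$, coordinate $j$ of the remaining sum is $\delta^\top E_j\mathcal L\,\Xi$. The matrices $A_j=E_j\mathcal L$ satisfy the hypotheses of Lemma 4(a) with $\omega=\|\mathcal L\|^2$, and
$$\mathbb E\,\omega\le\frac Cd\,\mathbb E\|H^{-1}X\|^2\;\mathbb E\max_{i\in B}\epsilon_i^2\le C\kappa\log d .$$

**Conclusion.** The two parts give
$$\mathbb E\|H^{-1}u_B\|^2\le C(bd+\kappa T\log d)\le Cd^2 .$$
With blocks of size $\lfloor m/4\rfloor$, the last one possibly shorter, Lemma 2 yields $\mathbb E\|H^{-1}u\|^2\le Cnd$.

Let $J_\kappa$ project on the eigenspace of $H$ with eigenvalue $1/\kappa$. Integration by parts in $\beta$, for fixed $H$, gives
$$d-m=\mathbb E\big\langle J_\kappa(\hat\beta-\beta),\ u+\nabla\log\pi(\beta)\big\rangle .$$
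Use $\|J_\kappa u\|\le\|H^{-1}u\|/\kappa$, formula (S6) and Cauchy–Schwarz to get
$$\mathbb E\|\hat\beta-\beta\|_H^2\ge\frac1\kappa\cdot\frac{c\,d^2}{nd/\kappa^2+d^2}\ge c\min\Big(\frac{\kappa d}n,\frac1\kappa\Big).$$
The choice $\kappa=\sqrt{n/d}$ gives the second assertion of (i).

### S4.2 Near-linear memory

For $\|\beta'\|\le2$ we have $\mathbb E\|\tilde g_t(\beta')\|^2\le Cd$. Run Algorithm 1 with step $\alpha=(dn)^{-1/2}$, project on the unit ball before each rounding, and average $\beta_0,\dots,\beta_{n-1}$. By convexity of $R$,
$$2\alpha\,\mathbb E[R(\beta_{t-1})-R(\beta)]\le\mathbb E\|\beta_{t-1}-\beta\|^2-\mathbb E\|\beta_t-\beta\|^2+Cd\alpha^2+dn^{-4}.$$
Summing over $t$ and using Jensen's inequality proves (ii).

### S4.3 Quadratic memory

Put $\gamma=d/n$ and $H'=H+\gamma I$, and let $\mathcal V$ be the leading $m$-dimensional eigenspace of $H$.

**The subspace.** In the first stage, $X^{(1)}$ and $X^{(2)}$ are sub-Gaussian with constant norm. By Bernstein's inequality and nets, their averaged product is within $C\sqrt\gamma$ of $H$ in operator norm, with probability $1-e^{-d}$. The eigengap is at least $1/2$. By the Davis–Kahan theorem, the projectors on $\hat{\mathcal V}$ and $\mathcal V$ then differ by at most $C\sqrt\gamma$.

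**The masks.** Represent $\mathcal V$ as the column span of a standard Gaussian $d\times m$ matrix. With probability $1-e^{-cd}$, a mask $D^0$ keeps at least $pd/6$ rows, the retained submatrix has smallest singular value at least $\sqrt{pd}/5$, and the full matrix has norm at most $2\sqrt d$. On this event,
$$\|D^0\odot v\|\ge\sqrt p\,\|v\|/10\qquad\text{for all }v\in\mathcal V .$$
A union bound makes this hold for all second-stage masks, after decreasing the constant in $n\le e^{cd}$. Since $n\ge Cd$, the same inequality holds on $\hat{\mathcal V}$ with $20$ in place of $10$. From now on, condition on $O$, the first stage and these masks, and assume that the events above hold.

**The imputation error.** The map $X\mapsto\hat X$ is linear, has bounded norm, and fixes $\hat{\mathcal V}$. So $X-\hat X$ is a bounded linear function of the projection of $X$ on $\hat{\mathcal V}^\perp$, and
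$$\operatorname{Cov}(X-\hat X)\preccurlyeq C(\kappa^{-1}+\gamma)I\preccurlyeq CH'.$$
The middle bound is a multiple of the identity, so it also holds after multiplying $X-\hat X$ by a mask. Consequently, $H'^{-1/2}X^{(a)}$ and $y-\beta^\top X^{(2)}$ are sub-Gaussian with constant norm.

**The estimator.** By (1), $\mathbb E\hat A=H$ and $\mathbb E[\hat a-\hat A\beta]=0$. Bernstein's inequality and nets give, with probability $1-e^{-d}$,
$$\|H'^{-1/2}(\hat A-H)H'^{-1/2}\|\le C\sqrt\gamma\le\tfrac12,\qquad\|\hat a-\hat A\beta\|_{H'^{-1}}\le C\sqrt\gamma .$$
Rounding changes the averages by at most $n^{-2}$ in norm, which affects only the constants. Overflow has probability at most $e^{-d}$. Since
$$\hat\beta-\beta=(\hat A+\gamma I)^{-1}(\hat a-\hat A\beta-\gamma\beta),$$
we obtain $\|\hat\beta-\beta\|_{H'}^2\le C\gamma$. In particular $\|\hat\beta\|\le C$, so the final test does not alter the output.

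The failure events have total probability at most $e^{-c'd}\le d/n$, and the output is always bounded. The expected excess risk is therefore at most $Cd/n$. This proves (iii). ∎
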